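# Sharp Worst-Case Constants for UCBVI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drago, Mussi and Metelli (2025) lowered the constants in the regret bounds of `UCBVI`. We determine how much further they can go. With the Chernoff-Hoeffding bonus, their leading term $10eHL\sqrt{SAT}$ can be replaced by $(4+\varepsilon)HL\sqrt{SAT}$, and a deterministic MDP shows that $4$ is optimal. This example exploits the clipping of the optimistic values. If the clipping threshold is doubled and the initial state is fixed, the optimal constant drops to exactly $2$. With the Bernstein-Freedman bonus, the leading term has exact order $\sqrt{HSATL}$, a factor $\sqrt L$ below their bound, and its constant is at least $2$.

## 1. Introduction

Consider tabular reinforcement learning with $S$ states, $A$ actions, and $K$ episodes of length $H$. Let $T=HK$ and $L=\ln(5HSAT/\delta)$, where $\delta$ is the failure probability. `UCBVI` (Azar et al., 2017) attains the $\Omega(\sqrt{HSAT})$ lower bound (Domingues et al., 2021) up to logarithms, and Drago et al. (2025) reduced the constants in its bonuses and guarantees. Lee and Oh (2025) improved the logarithmic factors with a different bonus. For stage-dependent transitions, Zhang et al. (2024) removed the burn-in, and Zamir et al. (2026) removed the logarithms from the leading term of the expected regret.

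These upper bounds do not say how much of the remaining gap is due to the analysis and how much to the algorithm. For bandits, the regret of UCB is known precisely (Kalvit and Zeevi, 2021; Han et al., 2024), because the number of pulls can be computed by equating the indices of the arms. In an MDP, different policies share state-action pairs, and we know of no exact worst-case constant for an optimistic algorithm.

We find this constant for the Chernoff-Hoeffding bonus. The usual analysis bounds the regret by the sum of the bonuses and then applies the pigeonhole principle. We construct MDPs on which this argument is asymptotically exact. We then prove that, with looser clipping and a fixed initial state, it overestimates the worst case by exactly a factor of two. For the Bernstein-Freedman bonus, we find the exact order of the leading term, logarithms included.

## 2. Setting

**Notation.** We write $[n]=\{1,\dots,n\}$, $a\vee b=\max\{a,b\}$, and $a_+=a\vee0$. The letter $C$ denotes an absolute constant, and $C_\varepsilon$ a constant depending only on $\varepsilon$. Both may change between occurrences.

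**Markov Decision Processes.** The model is that of Drago et al. (2025), with $H\ge2$. The transition kernel $P(y|x,a)$ is unknown. The reward $R(x,a)\in[0,1]$ is known and deterministic. Neither depends on the stage. The value of policy $\pi$ over stages $h,\dots,H$ is $V_h^\pi$, and the optimal values are $V_h^*$ and $Q_h^*$.

**Interaction with the Environment.** In episode $k$, the agent runs a deterministic policy $\pi_k$ from a state $x_{k,1}$. Initial states are *arbitrary* if they may depend on the past, and *fixed* if they all coincide. The regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K\big(V_1^*(x_{k,1})-V_1^{\pi_k}(x_{k,1})\big).$$

## 3. UCBVI

Let $N_k(x,a)$ and $N_k(x,a,y)$ count the visits and transitions before episode $k$. Let $N'_{k,h}(y)$ count the visits to $y$ at stage $h$ before episode $k$. Put $\widehat P_k(y|x,a)=N_k(x,a,y)/(N_k(x,a)\vee1)$. Starting from $V_{k,H+1}=0$, the algorithm computes
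$$Q_{k,h}=\min\{Q_{k-1,h},\;R+\widehat P_kV_{k,h+1}+b_{k,h}\},\qquad V_{k,h}(x)=\max_aQ_{k,h}(x,a),$$
with $b_{k,H}=0$. It then plays greedily. All our results hold for every tie-breaking rule.

The initialization also acts as a clipping threshold:
$$Q_{0,h}=\kappa\,(H-h+1).$$
The algorithm of Drago et al. (2025) has $\kappa=1$. We also study $\kappa=2$.

## 4. A Sharp UCBVI Analysis

### 4.1 Chernoff-Hoeffding

For $h<H$, consider the bonus
$$b_{k,h}(x,a)=\frac{\beta}{\sqrt{N_k(x,a)\vee1}},\qquad H\sqrt L\le\beta\le7HL.$$
Drago et al. (2025) take $\beta=2HL$, and Azar et al. (2017) take $\beta=7HL$.

**Theorem 1 (Upper bounds, Chernoff-Hoeffding bonus).** *Let $\delta,\varepsilon\in(0,1)$ and $Z=H\sqrt{SA\ln(12HL)+2L}$. In every MDP, each of the following holds with probability at least $1-\delta$.*

*(i) For $\kappa\in\{1,2\}$ and arbitrary initial states,*
$$\mathrm{Reg}(K)\le(2+\varepsilon)\beta\sqrt{SAT}+C_\varepsilon\big(Z\sqrt T+H^2S^2AL^2\big).$$

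*(ii) For $\kappa=2$ and a fixed initial state,*
$$\mathrm{Reg}(K)\le(1+\varepsilon)\beta\sqrt{SAT}+C_\varepsilon\big(Z\sqrt T+H^3S^2AL^3\big).$$

*If $\beta\ge HL$, the term $Z\sqrt T$ can be omitted.*

Even for $\beta=H\sqrt L$, the term $Z\sqrt T$ is negligible when $SA\to\infty$ and $\ln H=o(\ln T)$. Both leading constants are optimal, and both hypotheses of (ii) are needed.

**Theorem 2 (Lower bounds, Chernoff-Hoeffding bonus).** *Let $\varepsilon\in(0,1)$. Consider any sequence of parameters with $A\ge2$ and*
$$H\to\infty,\qquad S/H\to\infty,\qquad\log_AS=o(H),\qquad K/(\beta^2HSA)\to\infty.$$
*Far enough along the sequence, each of the following holds surely in some deterministic MDP.*

*(i) For $\kappa=1$ and a fixed initial state, $\mathrm{Reg}(K)\ge(2-\varepsilon)\beta\sqrt{SAT}$.*

*(ii) For $\kappa\in\{1,2\}$ and a predetermined sequence of initial states, $\mathrm{Reg}(K)\ge(2-\varepsilon)\beta\sqrt{SAT}$.*

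*(iii) For $\kappa=2$ and a fixed initial state, $\mathrm{Reg}(K)\ge(1-\varepsilon)\beta\sqrt{SAT}$.*

Theorem 1 of Drago et al. (2025) gives $10eHL\sqrt{SAT}+\frac83eH^2S^2AL^2$. Among all valid bounds of this form, the infimum of the first coefficient is therefore exactly $4$. The last display of their proof has $\sqrt L$ in place of $L$ in the leading term. Theorem 2 rules out that stronger form for their bonus.

The idea behind Theorem 1(ii) is as follows. The usual analysis discards the excess optimism $V_{k,1}-V_1^*\ge0$. When the initial state is fixed, every policy played later was already available in episode $k$, and its bonuses were larger then. This forces the excess optimism to be large, provided that clipping does not erase it. Lemma 6 shows that keeping this term halves the bound.

### 4.2 Bernstein-Freedman

Let $\kappa=1$, write $n=N_k(x,a)$, and put $b'_{k,h}(y)=\min\{84^2H^3S^2AL^2/(N'_{k,h}(y)\vee1),\,H^2\}$. For $h<H$, the bonus of Drago et al. (2025) is
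$$b_{k,h}(x,a)=\underbrace{\sqrt{\frac{4L\,\mathrm{Var}_{\widehat P_k}(V_{k,h+1})}{n\vee1}}}_{\texttt{(A)}}+\underbrace{\frac{7HL}{3((n-1)\vee1)}}_{\texttt{(B)}}+\underbrace{\sqrt{\frac{4\widehat P_kb'_{k,h+1}}{n\vee1}}}_{\texttt{(C)}}.$$

**Theorem 3 (Upper bound, Bernstein-Freedman bonus).** *Let $\delta\in(0,1)$. In every MDP, with arbitrary initial states, with probability at least $1-\delta$,*
$$\mathrm{Reg}(K)\le C\sqrt{HSATL}+CH^2S^2AL^2.$$

**Theorem 4 (Lower bound, Bernstein-Freedman bonus).** *Fix $\delta,\varepsilon\in(0,1)$, $A\ge2$, and $S,H\ge C_\varepsilon$. There are MDPs and predetermined sequences of initial states, depending on $K$, such that*
$$\mathrm{Reg}(K)\ge(2-\varepsilon)\sqrt{HSATL}$$
*with probability tending to one as $K\to\infty$. With a fixed initial state, the same holds with constant $1-\varepsilon$.*

These results compare with earlier work as follows.

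- Theorem 2 of Drago et al. (2025) has leading terms $24eL\sqrt{HSAT}+4e\sqrt{H^2TL}$. Theorem 3 gains a factor $\sqrt L$ in the first and removes the second, along with the condition $SA\ge H$.
- Lee and Oh (2025) obtain a leading term of order $\sqrt{HSAT\ln(HSA/\delta)\ln(1+T/(SA))}$, under weaker reward assumptions and with a smaller second-order term. Theorem 3 replaces the product of the logarithms by their sum.
- Zamir et al. (2026) argue from bandit lower bounds that a fixed logarithm in the bonus must appear in the regret. Theorem 4 proves this for the bonus above, with the full dependence on $H$, $S$, and $A$.

Appendices A–C contain the notation, concentration events, and lemmas. Appendices D–G prove the four theorems.

## 5. Hard Environments

Each environment charges a price for access to a region where the agent collects bonuses but gains nothing. The price decreases over time and stays just below the bonuses on offer.

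Fix an integer $J\ge2$ and a small scale $\Gamma>0$. Define the prices, and the phase of episode $k$, by
$$c_j=\frac{(J-1)\Gamma}{j}\quad(j<J),\qquad c_J=0,\qquad j(k)=\big\lceil J\sqrt{k/K}\,\big\rceil.$$
Actions are labelled $0,\dots,A-1$. Every environment has *lobby* states $s_1,\dots,s_J$.

### 5.1 Deterministic Environments

Let $\Gamma=\beta\sqrt{HSA/K}$, $\ell=H-J-1$, and $W=\lfloor(S-2J)/\ell\rfloor$.

The *room* is $[\ell]\times\mathbb Z_W$, and action $a$ takes $(l,z)$ to $(l+1,Az+a\bmod W)$. The last layer leads to a *corridor* $t_1\to\dots\to t_J$, where all actions have the same effect and $t_J$ is absorbing. In the lobby, action $0$ *enters* the room at $(1,0)$. Any remaining states are unreachable. We complete this graph in two ways.

**Exit MDP.** At $s_j$, the other actions earn $c_j$ and lead to $t_J$. All other rewards are zero. Entering from $s_j$ has regret $c_j$, so the initial state sets the price.

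**Toll MDP.** Every episode starts at $s_1$. At $s_j$, entering earns $c_j/J$, while the other actions earn $1$ and lead to $s_{j+1}$. At $s_J$, all actions enter. The reward is $1$ in the room and at $t_1$. For $j<J$, it is $1-(c_j-c_{j+1})$ at $t_{J+1-j}$.

An agent that enters from $s_j$ visits $t_1,\dots,t_{J+1-j}$ before time runs out. Its return is
$$H-1-(1-1/J)\,c_j.\tag{1}$$
It is therefore optimal to wait until $s_J$. However, when the bonuses in the room cover the toll $c_j$, clipping removes the toll from the optimistic value altogether. The agent sees only the small entry reward $c_j/J$, which attracts it to the most expensive route that the bonuses cover.

### 5.2 A Stochastic Environment

**Coin MDP.** There are three absorbing states $y_0,y_{1/2},y_1$, with rewards $0,\frac12,1$. There are also $S'=S-J-3$ *coin* states. At a coin state, every action earns $\frac12$ and leads to $y_0$ or $y_1$ with equal probability.

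At $s_j$, action $0$ earns nothing and leads to a uniformly random coin state. The other actions earn $c_j$ and lead to $y_{1/2}$. Entering has value $(H-1)/2$ and regret $c_j$. We take $\Gamma=(H-2)\sqrt{S'AL/K}$.

## 6. Conclusions

The table lists the leading constants. The unit is $HL\sqrt{SAT}$ for the Chernoff-Hoeffding bonus with $\beta=2HL$, and $\sqrt{HSATL}$ for the Bernstein-Freedman bonus.

| Bonus | $\kappa$ | Initial states | Drago et al. (2025) | Best possible |
|---|---|---|---|---|
| `CH` | 1 | fixed or arbitrary | $10e\approx27.2$ | $4$ |
| `CH` | 2 | arbitrary | – | $4$ |
| `CH` | 2 | fixed | – | $2$ |
| `BF` | 1 | arbitrary | $24e\sqrt L$ | between $2$ and $C$ |

For the Chernoff-Hoeffding bonus, better analysis gains a factor $10e/4\approx6.8$ and no more. With a fixed initial state, looser clipping gains another factor of two. For the Bernstein-Freedman bonus, better analysis gains a factor of order $\sqrt L$, and the exact constant remains open. We have not optimized the lower-order terms, and $C_\varepsilon$ can be very large, so we claim no numerical improvement for small $T$.

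## Appendix A. Notation

We write $i=(x,a)$ and $Pf=\sum_yP(y|i)f(y)$, omitting $i$ when it is clear. Inner products run over pairs $i$, and $\mathrm{sd}$ denotes standard deviation.

| Symbol | Meaning |
|---|---|
| $\mathbb E_k$ | Expectation given the past, $x_{k,1}$, and $\pi_k$ |
| $n_k$, $N$ | $N_{k+1}-N_k$ and $N_{K+1}$ |
| $d_k(i)$ | Expected visits to $i$ at stages $h<H$ under $\pi_k$, so $d_k\le\mathbb E_kn_k$ |
| $g_h(x,a)$ | $V_h^*(x)-Q_h^*(x,a)$ |
| $\Delta_k$ | Regret of episode $k$, equal to $\mathbb E_k\sum_hg_h(x_{k,h},a_{k,h})$ |
| $U_{k,h}$, $U_k$ | $V_{k,h}-V_h^*$ and $U_{k,1}(x_{k,1})$ |
| $\sigma_h(i)$ | $\mathrm{sd}_{P}(V^*_{h+1})$ |

We call $R+\widehat P_kV_{k,h+1}+b_{k,h}$ the *backup* of episode $k$. Thus $Q_{k,h}$ is the minimum of $Q_{0,h}$ and the backups of episodes $k'\le k$, and $V_{k,h}$ is nonincreasing in $k$. For the greedy action, $U_{k,h}+g_h=Q_{k,h}-Q_h^*$. At $h=H$, both terms on the left vanish.

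## Appendix B. High Probability Events

For each pair, draw in advance an independent i.i.d. sequence of next states. Let $\widehat P^{(n)}$ be the empirical law of the first $n$, and define
$$\zeta(i)=\max_{n\le T,\;h\le H}\sqrt n\,\big|(\widehat P^{(n)}-P)V_h^*\big|.$$
Each of (E1), (E3), and (E4) is required for all pairs, stages, and $1\le n<T$.

**(E1)** $\zeta(i)\le H\sqrt{L/2}$.

By Hoeffding's inequality, this fails with probability at most $2HSATe^{-L}=2\delta/5$.

**(E2)** $\sum_i\zeta(i)^2\le Z^2$.

For i.i.d. variables in $[0,1]$ with mean $\mu$, Hoeffding's maximal inequality on dyadic blocks gives
$$\mathbb P\Big(\max_{n\le T}\sqrt n\,|\hat\mu_n-\mu|>\sqrt t\Big)\le2(1+\log_2T)e^{-t}\le3Le^{-t}.\tag{2}$$
Hence $\mathbb P(\zeta(i)^2>H^2t)\le3HLe^{-t}$, and $\mathbb E\exp(\zeta(i)^2/(2H^2))\le\sqrt{12HL}$. By independence and Markov's inequality, (E2) fails with probability at most $e^{-L}\le\delta/5$.

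**(E3)** For all $G>0$, $f\in[0,G]^S$, and $\theta\in(0,1]$,
$$|(\widehat P^{(n)}-P)f|\le\theta Pf+\frac{3GSL}{\theta n}.$$

Outside an event of probability $2S^2ATe^{-2L}\le2\delta/25$, Bernstein's inequality gives, for every $y$,
$$|\widehat P^{(n)}(y)-P(y)|\le2\sqrt{P(y)L/n}+2L/n\le\theta P(y)+3L/(\theta n).$$
Multiply by $f(y)$ and sum.

**(E4)** $|(\widehat P^{(n)}-P)V_h^*|\le\mathrm{sd}_{\widehat P^{(n)}}(V_h^*)\sqrt{2L/n}+HL/n$.

We use the universal portfolio argument (Cover, 1991; Orabona and Jun, 2024). For i.i.d. $X_t\in[0,1]$ with mean $\mu>0$ and $u\in[0,1]$, the product $M_n(u)=\prod_{t\le n}(1-u+uX_t/\mu)$ is a nonnegative martingale. It is a nonnegative combination of the functions $u^s(1-u)^{n-s}$, so $\max_uM_n(u)\le(n+1)\int_0^1M_n(u)\,du$. By Ville's inequality, with probability at least $1-Te^{-L}$, we have $\ln M_n(u)\le L$ for all $u$ and all $n<T$.

Suppose $D=\hat\mu_n-\mu>0$, and let $\hat\sigma^2$ be the variance of the empirical law. For $\lambda\in(0,1)$, take $u=\lambda\mu/(1-\lambda D)\in[0,1]$. Each factor of $M_n(u)$ equals $(1+\lambda(X_t-\hat\mu_n))/(1-\lambda D)$. Since $\ln(1+\lambda y)\ge\lambda y-\lambda^2y^2/(2(1-\lambda))$ for $|y|\le1$,
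$$\frac Ln\ge\lambda D-\frac{\lambda^2\hat\sigma^2}{2(1-\lambda)}.$$
Optimizing over $\lambda$ gives $D\le\hat\sigma\sqrt{2L/n}+L/n$. Apply this to $V_h^*/H$ and $1-V_h^*/H$. Then (E4) fails with probability at most $2\delta/5$.

**(E5)** Let $X_k\in[0,G]$ be determined by the end of episode $k$, and let $\alpha\in(0,1]$. Its conditional variance is at most $G\,\mathbb E_kX_k$. By Freedman's (1975) exponential supermartingale, each of
$$\sum_k\mathbb E_kX_k\le(1+\alpha)\sum_kX_k+\frac{CGL}\alpha,\qquad\sum_kX_k\le2\sum_k\mathbb E_kX_k+CGL$$
fails with probability at most $e^{-2L}$. Each theorem uses these inequalities at most $3H$ times, at a total cost of at most $3\delta/25$.

Theorem 1 uses (E1)–(E3) and (E5). Theorem 3 uses (E3)–(E5). In both cases, the failure probabilities sum to less than $\delta$.

## Appendix C. Technical Lemmas

**Lemma 5 (Pigeonhole).** *For every pair and every bounded nonincreasing $f\ge0$,*
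$$\sum_kn_kf(N_k)\le Hf(0)+\int_0^Nf.$$

*Proof.* Sum the inequalities $n_kf(N_k)\le\int_{N_k}^{N_{k+1}}f+H(f(N_k)-f(N_{k+1}))$. ∎

Given $q\ge1$ and a sequence $(a_k)$, define its running average by $\bar a_1=a_1$ and
$$(q+k)\,\bar a_k=(k-1)\,\bar a_{k-1}+(q+1)\,a_k.$$
These are the Q-learning weights of Jin et al. (2018), used here only in the analysis. Each $\bar a_k$ is a convex combination of $a_1,\dots,a_k$. Telescoping gives
$$\sum_{k=1}^K\big((q+1)a_k-q\bar a_k\big)=K\bar a_K.\tag{3}$$

**Lemma 6 (Halved pigeonhole).** *Let $\nu\ge1$ and $\rho=1+1/q$. For each pair, put $w_k=(N_k+\nu)^{-1/2}$ and $\phi_k=((q+1)w_k-q\bar w_k)_+$. Every sequence of trajectories satisfies*
$$\sum_k\langle n_k,\phi_k\rangle\le\rho^2\sqrt{SAT}+CSA\big(L\sqrt\nu+qH\big).$$

*Proof.* Fix a pair, and write $m_k=N_k+\nu$ and $z_k=\bar w_k\ge w_k$. Define the potential
$$\Psi(m,z)=\frac qz\,(\rho-z\sqrt m)_+^2.$$
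Its derivatives are
$$-\partial_m\Psi=\Big(\frac{q+1}{\sqrt m}-qz\Big)_+,\qquad-\partial_z\Psi=q\Big(\frac{\rho^2}{z^2}-m\Big)_+.$$
Integrating the first over $[m_k,m_{k+1}]$ gives
$$n_k\phi_k\le\Psi(m_k,z_k)-\Psi(m_{k+1},z_k)+(q+1)H(w_k-w_{k+1}).$$

For $k\ge2$, we have $z_{k-1}-z_k=\frac{q+1}{k-1}(z_k-w_k)\ge0$. Put $y=z_k\sqrt{m_k}\ge1$. Since $-\partial_z\Psi$ is nonincreasing in $z$,
$$\Psi(m_k,z_k)-\Psi(m_k,z_{k-1})\le\frac{q(q+1)\sqrt{m_k}}{k-1}\,(y-1)(\rho-y)_+\,\frac{\rho+y}{y^2}\le\frac{\rho^2\sqrt{m_k}}{2(k-1)}.$$
The last step uses $(y-1)(\rho-y)\le1/(4q^2)$ and $(\rho+y)/y^2\le2\rho$.

Since $\Psi\ge0$ and $\Psi(m_1,z_1)=\sqrt\nu/q$, summing over $k$ yields
$$\sum_kn_k\phi_k\le\frac{\sqrt\nu}q+(q+1)H+\frac{\rho^2}2\sum_{k=2}^K\frac{\sqrt{m_k}}{k-1}.$$
Now sum over pairs, using $\sum_i\sqrt{m_k(i)}\le\sqrt{SAH(k-1)}+SA\sqrt\nu$. ∎

The next lemma avoids the logarithm that a direct use of Cauchy-Schwarz produces. The difficulty is that one pair can have a different variance at every stage. Zhou et al. (2026) address a related difficulty by bounding the total deviation of the value functions. A dyadic decomposition of value iteration is used algorithmically in arXiv:2612.20059.

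**Lemma 7 (Variance-weighted pigeonhole).** *For any algorithm, under (E5), the following holds along the observed trajectories:*
$$\sum_{k,h}\frac{\sigma_h}{\sqrt{N_k+H}}\le CH\sqrt{SA(K+HL)}.$$

*Proof.* Put $v_m=V^*_{H+1-m}$. The Bellman operator does not depend on the stage, so $0\le v_{m+1}-v_m\le1$.

For each power of two $\omega<H$ and each odd multiple $p<H$ of $\omega$, define
$$f_p=v_p-v_{p-\omega}\in[0,\omega]^S,\qquad I_p=\{h\ge1:\;p\le H-h<p+\omega\}.$$
For fixed $\omega$, there are at most $H/\omega$ windows $I_p$, and they are disjoint. The binary expansion of $H-h$ gives $V^*_{h+1}=\sum_{p:\,h\in I_p}f_p$. Hence $\sigma_h\le\sum_\omega\sigma_h^\omega$, where $\sigma^\omega_h=\mathrm{sd}_P(f_p)$ if $h$ lies in a window $I_p$ of level $\omega$, and $\sigma_h^\omega=0$ otherwise.

*Variance bounds.* For every $m<H$, we have $1+v_m(x)\ge R+Pv_m$. Taking $m=p$ and $m=p-\omega$ shows that
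$$\gamma_p:=1+v_p(x)-R-Pv_p\ge\big(f_p(x)-Pf_p\big)_+.$$
Therefore $\mathrm{Var}_P(f_p)\le Pf_p^2-f_p(x)^2+2\omega\gamma_p$. Summing over an interval of stages $I=[h_0,h_1)$ gives
$$\mathbb E_k\sum_{h\in I}\mathrm{Var}_P(f_p)\le\omega^2+2\omega|I|+2\omega\,\mathbb E_k\Big[v_p(x_{k,h_0})-\sum_{h\in I}R-v_p(x_{k,h_1})\Big].$$
For the whole episode, the right side is at most $5\omega H$. For $I=I_p$, we have $v_p=V^*_{h_1}\le V^*_{h_0}$, so the last expectation is at most $\mathbb E_k\sum_{h\in I_p}g_h$. Over the windows of one level, these expectations sum to at most $\Delta_k\le H$.

Fix $\omega$ and put $\tau(i)^2=\sum_p\mathrm{Var}_P(f_p)$, summing over that level. We have shown that
$$\mathbb E_k\sum_h(\sigma_h^\omega)^2\le5\omega H,\qquad\mathbb E_k\sum_h\tau^2\le5H^2.$$
The two sums are surely at most $\omega H^2$ and $H^3$, respectively. By (E5), with $X=C\omega H(K+HL)$,
$$\sum_{k,h}(\sigma_h^\omega)^2\le X,\qquad\sum_iN(i)\tau(i)^2\le XH/\omega.$$

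*Summation.* The $n$-th visit to a pair has $N_k+H\ge n$ and $\sigma_h^\omega\le\tau$. Let $\lambda=X/(SA)$. Visits with $n\tau^2\le\lambda$ contribute at most $2\sqrt\lambda$ per pair. The other visits to that pair satisfy $\sum1/n\le1+\ln(1+N\tau^2/\lambda)$. By the Cauchy-Schwarz and Jensen inequalities,
$$\sum_{k,h}\frac{\sigma_h^\omega}{\sqrt{N_k+H}}\le\sqrt{SAX}\,\Big(2+\sqrt{1+\ln(1+H/\omega)}\Big).$$
The claim follows because $\sum_\omega\sqrt{(\omega/H)(1+\ln(1+H/\omega))}\le C$ over powers of two below $H$. ∎

## Appendix D. Proof of Theorem 1

Fix $\alpha\in(0,1/4]$ and let $\theta=\alpha/H$. Define $\zeta_k(i)$ like $\zeta(i)$, but with the maximum restricted to $n\le N_k(i)$ and capped at $H\sqrt{L/2}$. An empty maximum is zero. This sequence is nondecreasing and determined by the past. Under (E1), the cap is inactive.

Optimism, $U_{k,h}\ge0$, follows by induction on $k$ and backward induction on $h$. For visited pairs, use $\beta\ge\zeta$. For unvisited pairs, use $\beta\ge H$.

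**Part (i).** Put
$$\eta_k=\min\Big\{2H,\;\frac{\beta+\zeta_k}{\sqrt{N_k}}+\frac{6H^2SL}{\alpha N_k}\Big\},$$
with $\eta_k=2H$ when $N_k=0$. Applying (E3) to $U_{k,h+1}\in[0,2H]^S$ gives, for $h<H$,
$$Q_{k,h}-Q_h^*\le\eta_k+(1+\theta)PU_{k,h+1}.$$
Unrolling along $\pi_k$, as in Azar et al. (2017), we obtain
$$U_k+\Delta_k\le e^\alpha\langle d_k,\eta_k\rangle.\tag{4}$$
By Lemma 5,
$$\sum_k\langle n_k,\eta_k\rangle\le2\sum_i(\beta+\zeta(i))\sqrt{N(i)}+CH^2S^2AL^2/\alpha.\tag{5}$$
By Cauchy-Schwarz and (E2), the first term is at most $2\beta\sqrt{SAT}+2Z\sqrt T$. Drop $U_k$ in (4), apply (E5) with $G=2H^2$, and take $\alpha$ small. This proves (i).

**Part (ii).** We first bound the excess optimism from below. Set
$$\nu=\beta^2+25H^3SL/\alpha^2,\qquad u=\beta/\sqrt\nu\le1,\qquad\beta_k=(1-\alpha)\beta-\zeta_k\in[0,\beta].$$
Let $w_k$ be as in Lemma 6, and put $\widetilde U_{k,h}=\min\{U_{k,h},(H-h)u\}$. We claim that, for every pair and every $h<H$,
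$$Q_{k,h}-Q_h^*\ge F:=\beta_kw_k+(1-\theta)P\widetilde U_{k,h+1}.\tag{6}$$

Note that $F\le(H-h)u$. Since $\kappa=2$, we have $Q_{0,h}-Q_h^*\ge H-h+1\ge F$. It remains to check the backup of each episode $k'\le k$. Let $n=N_{k'}$.

- Suppose $n\le\nu/(25H^2)$. Both $\beta-H$ and $\beta-\zeta$ are at least $\beta/5$. By optimism, the backup exceeds $Q_h^*$ by at least $\beta/(5\sqrt{n\vee1})\ge Hu\ge F$.
- Suppose $n>\nu/(25H^2)$. Since $U_{k',h+1}\ge\widetilde U_{k,h+1}$, (E3) shows that the backup exceeds $Q_h^*$ by at least
$$\frac{\beta-\zeta_k}{\sqrt n}+(1-\theta)P\widetilde U_{k,h+1}-\frac{3HuSL}{\theta n}.$$
The subtracted term is at most $\frac{15H^3SL}{\alpha\nu}\cdot\frac\beta{\sqrt n}\le\frac{\alpha\beta}{\sqrt n}$. As $n^{-1/2}\ge w_k$, the display is at least $F$.

This proves (6). Because $F\le(H-h)u$, it follows that $\widetilde U_{k,h}(x)\ge F-g_h(x,a)$ for **every** action $a$.

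Apply this inequality in an episode $k'\le k$, and unroll it along the later policy $\pi_k$. The two episodes have the same initial state, and $\beta_{k'}\ge\beta_k$, so
$$U_{k'}+\Delta_k\ge(1-\alpha)\langle d_k,\beta_kw_{k'}\rangle.$$
Taking the running average over $k'\le k$ gives
$$\bar U_k+\Delta_k\ge(1-\alpha)\langle d_k,\beta_k\bar w_k\rangle.\tag{7}$$

Subtract $q$ times (7) from $q+1$ times (4), and sum over $k$. By (3), the terms involving $U$ add up to $K\bar U_K\ge0$. Thus
$$\mathrm{Reg}(K)\le\sum_k\big\langle d_k,\;\beta\phi_k+(q+1)r_k\big\rangle,\qquad r_k=e^\alpha\eta_k-(1-\alpha)\beta_kw_k.\tag{8}$$
Here $\beta\phi_k\in[0,1]$ and $r_k\in[0,3H]$ are determined by the past. Hence (E5) replaces $d_k$ by $n_k$, at the cost of a factor $1+\alpha$ and an additive $CqH^2L/\alpha$.

For each pair, $\sum_kn_kw_k\ge2\sqrt N-2\sqrt\nu$ and $\beta_k\ge(1-\alpha)\beta-\zeta\ge0$. Together with (5) and (E2), this gives
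$$\sum_k\langle n_k,r_k\rangle\le C\big(\alpha\beta\sqrt{SAT}+Z\sqrt T+\beta SA\sqrt\nu+H^2S^2AL^2/\alpha\big).$$
Insert this bound and Lemma 6 into (8). Since $\beta\le7HL$,
$$\mathrm{Reg}(K)\le(1+\alpha)(\rho^2+Cq\alpha)\,\beta\sqrt{SAT}+C_{q,\alpha}\big(Z\sqrt T+H^3S^2AL^3\big).$$
Choosing $q$ large and then $\alpha$ small proves (ii).

**The case $\beta\ge HL$.** We have $Z\le CH\sqrt{SAL}$. Hence either $C_\varepsilon Z\sqrt T\le\varepsilon\beta\sqrt{SAT}$, or $L$ is bounded in terms of $\varepsilon$ alone. In the second case, $\mathrm{Reg}(K)\le T\le e^L$ is absorbed by enlarging $C_\varepsilon$. Rescaling $\varepsilon$ finishes the proof. ∎

## Appendix E. Proof of Theorem 2

Fix $J$ and take limits along the parameter sequence. Since $\Gamma\to0$, all rewards eventually lie in $[0,1]$. Also, $K\Gamma=\beta\sqrt{SAT}$. Phase $j$ contains at least $K(2j-1)/J^2-1$ episodes, so
$$\sum_kc_{j(k)}\ge(\chi_J-o(1))K\Gamma,\qquad\chi_J=\frac{J-1}{J^2}\sum_{j<J}\Big(2-\frac1j\Big)\xrightarrow[J\to\infty]{}2.\tag{9}$$

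**Deterministic backups.** If $(x,a)$ leads surely to $y$, then
$$V_{k,h}(x)\ge\min\{H-h+1,\;R+b_{k,h}+V_{k,h+1}(y)\}.\tag{10}$$
Indeed, for $h<H$, backups of an unvisited pair are at least $\beta\ge H$, and backups of a visited pair are nonincreasing in $k$. The case $h=H$ is immediate. If $a$ is greedy, we also have
$$V_{k,h}(x)\le R+b_{k,h}+V_{k,h+1}(y).\tag{11}$$

**Bonuses outside the room.** Let $\Lambda_k$ be the sum of the bonuses encountered outside the room in episode $k$. Only $2JA$ pairs contribute, so Lemma 5 gives
$$\sum_k\Lambda_k\le\beta\big(2JAH+2\sqrt{2JAT}\big)=o(K\Gamma).\tag{12}$$

**Bonuses inside the room.** The room is always crossed before stage $H$, where the bonus $b_k$ does not depend on the stage. Cross it with uniformly random actions. The position in layer $l$ is then a uniform element of $\{0,\dots,A^{l-1}-1\}$, reduced modulo $W$.

For $l\ge1+\log_A(WH)$, each pair in layer $l$ is therefore visited with probability at least $(1-1/H)/(WA)$. These layers contain $M=(1-o(1))SA$ pairs, and $M/(WA)=(1-o(1))H$. Moreover, $\min\{1,b_k\}\ge\beta/\sqrt{N_k+\beta^2}$. By Jensen's inequality, some path through the room satisfies
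$$\sum\min\{1,b_k\}\ge\frac{(1-o(1))H\beta}{\sqrt{kH/M+\beta^2}}.$$
For $j\ge j(k)$, we have $k\le Kj^2/J^2$, so the right side is at least $(1-o(1))J\Gamma/j$. Eventually, for all $k$ and all $j\ge j(k)$, this path satisfies
$$\sum\min\{1,b_k\}\ge(1+1/J)\,c_j.\tag{13}$$

**Part (i).** Use the toll MDP, and let $j=j(k)$. Consider the route that enters from $s_j$ and follows the path in (13). By (10), the deficit $D_h=H-h+1-V_{k,h}$ along this route satisfies
$$D_h\le(1-R-b_{k,h}+D_{h+1})_+.$$
Working backward, the deficit is at most $c_j$ at $t_1$. By (13), it is zero at the entrance of the room. Hence
$$V_{k,1}(s_1)\ge H-1+c_j/J.$$

Suppose the algorithm enters from $s_{j'}$. Since $\kappa=1$, we have $V_{k,j'+1}\le H-j'$, and (11) gives
$$V_{k,1}(s_1)\le H-1+c_{j'}/J+\Lambda_k.$$
Thus $c_{j'}\ge c_j-J\Lambda_k$. By (1), $\Delta_k\ge(1-1/J)(c_{j(k)}-J\Lambda_k)$. Sum over $k$, use (9) and (12), and take $J$ large.

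**Parts (ii) and (iii).** Use the exit MDP, and suppose episode $k$ starts at $s_j$ with $j\ge j(k)$. Backward induction with (10) and (13) gives $V_{k,1}(s_j)\ge(1+1/J)c_j$.

If the algorithm enters, then $\Delta_k=c_j$. Otherwise, (11) gives $V_{k,1}(s_j)\le c_j+\Lambda_k$, so $c_j\le J\Lambda_k$. In both cases,
$$\Delta_k\ge c_j-J\Lambda_k.\tag{14}$$
For (ii), start episode $k$ at $s_{j(k)}$ and use (9) and (12). For (iii), always start at $s_{J-1}$. Then $c_{J-1}=\Gamma$, and (14) applies to the first $\lfloor(1-1/J)^2K\rfloor$ episodes. Taking $J$ large proves both claims. ∎

## Appendix F. Proof of Theorem 3

Fix a pair and $h<H$. Write $n=N_k$, $\widehat P=\widehat P_k$, $U=U_{k,h+1}$, $b'=b'_{k,h+1}$, and $\hat\sigma=\mathrm{sd}_{\widehat P}(V^*_{h+1})$.

**Optimism.** The optimism proof of Drago et al. (2025) uses a factor $L$ in term `(C)` that is absent from the bonus. We give a separate proof, following the monotonicity idea of Zhang et al. (2021).

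If $n=0$, term `(B)` exceeds $H$. Otherwise, assume inductively that $U\in[0,H]^S$. Then
$$\big|\mathrm{sd}_{\widehat P}(V_{k,h+1})-\hat\sigma\big|\le\sqrt{H\widehat PU}.\tag{15}$$
By (E4), the backup exceeds $Q_h^*$ by at least
$$\widehat PU-2\sqrt{\frac{HL\,\widehat PU}n}+\frac{4HL}{3n}\ge0.$$

**One-step bound.** Let $n\ge H$ and $\lambda=H^2SL$. Apply (E3) to $(V^*_{h+1}-PV^*_{h+1})^2$, to $U$, and to $b'$. This gives
$$\hat\sigma^2\le2\sigma_h^2+\frac{3\lambda}n,\qquad\widehat PU\le\Big(1+\frac1H\Big)PU+\frac{3\lambda}n,\qquad\widehat Pb'\le2Pb'+\frac{3\lambda}n.$$
By (15) and the AM-GM inequality,
$$\texttt{(A)}\le2\hat\sigma\sqrt{\frac Ln}+\frac{\widehat PU}H+\frac\lambda n,\qquad\texttt{(B)}\le\frac{C\lambda}n,\qquad\texttt{(C)}\le\frac{\widehat Pb'}\lambda+\frac\lambda n.$$
Combining these with (E4) and $Q_{k,h}\le H$, we obtain
$$Q_{k,h}-Q_h^*\le\Big(1+\frac1H\Big)^2PU+C\sigma_h\sqrt{\frac L{n+H}}+\min\Big\{H,\frac{C\lambda}{n+H}\Big\}+\frac{2Pb'}\lambda.$$
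This also holds for $n<H$, because the minimum then equals $H$.

**Summation.** Unroll along $\pi_k$, using $(1+1/H)^{2H}\le e^2$. Then apply (E5) with $G=CH^2\sqrt L$ to get
$$\mathrm{Reg}(K)\le C\sum_{k}\sum_{h<H}\Big[\frac{\sigma_h\sqrt L}{\sqrt{N_k+H}}+\frac\lambda{N_k+H}+\frac{b'_{k,h+1}(x_{k,h+1})}\lambda\Big]+CH^2L^2.$$
By Lemma 7, the first sum is at most $C\sqrt{HSATL}+CH^{3/2}\sqrt{SA}\,L$. By Lemma 5, the second is at most $C\lambda SAL=CH^2S^2AL^2$. For the third, a harmonic sum for each of the $HS$ combinations of state and stage gives
$$C\,HS\cdot H^3S^2AL^3/\lambda=CH^2S^2AL^2.\qquad∎$$

## Appendix G. Proof of Theorem 4

Use the coin MDP, with every parameter except $K$ fixed. By (2), with probability tending to one,
$$|\widehat P^{(n)}(y)-P(y)|\le L^{1/4}/\sqrt n$$
for all pairs, all states $y$, and all $n\le T$. We work on this event. A backup with $h<H$ and at most $L$ samples exceeds $H$ because of term `(B)`, so it does not affect $Q_{k,h}$.

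**Coin states.** Backward induction gives $V_{k,3}(y_1)=H-2$. Consider a stage-2 backup of a coin pair with $n>L$ samples. Let $\hat p$ be the empirical probability of $y_1$, and let $v\in[0,H-2]$ be the current stage-3 value of $y_0$. Put
$$p^+=\hat p+2\sqrt{L\hat p(1-\hat p)/n}\ge\tfrac12+(1-o(1))\sqrt{L/n}.$$
Keeping only term `(A)` of the bonus, the backup is at least
$$\tfrac12+v+p^+(H-2-v)\ge\tfrac12+\min\{1,p^+\}(H-2).$$
Taking the minimum with the initialization and all earlier backups, every coin pair satisfies
$$Q_{k,2}\ge\frac{H-1}2+(1-o(1))(H-2)\sqrt{\frac L{N_k+4L}}.$$

**Lobby.** After more than $L$ samples, the empirical law of the entering action gives every coin state mass $(1+o(1))/S'$. The $S'A$ coin pairs have fewer than $k$ visits in total before episode $k$. Use $V_{k',2}\ge V_{k,2}$ for $k'\le k$, bound the maximum over actions below by their average, and apply Jensen's inequality. For large $K$ and every $j\ge j(k)$, this gives
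$$V_{k,1}(s_j)-\frac{H-1}2\ge(1-o(1))(H-2)\sqrt{\frac L{k/(S'A)+4L}}\ge\Big(1+\frac1J\Big)c_j.$$

**Regret.** Let $\Lambda_k$ be the sum of the bonuses along episode $k$ if the algorithm does not enter, and zero otherwise. A trajectory that does not enter is deterministic, so (11) gives $V_{k,1}(s_j)\le(H-1)/2+c_j+\Lambda_k$. Hence (14) holds again.

On deterministic pairs, `(A)` vanishes and `(C)` is at most $2H/\sqrt{N_k\vee1}$. By Lemma 5,
$$\sum_k\Lambda_k=O(\sqrt K+L^2)=o(K\Gamma).$$
Starting episode $k$ at $s_{j(k)}$ therefore gives regret at least $(\chi_J-o(1))K\Gamma$. Always starting at $s_{J-1}$ gives at least $((1-1/J)^2-o(1))K\Gamma$. Finally,
$$K\Gamma=\Big(1-\frac2H\Big)\sqrt{1-\frac{J+3}S}\;\sqrt{HSATL}.$$
Choose $J$ large, and then $S$ and $H$ large, in terms of $\varepsilon$. ∎
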